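# Nearly Tight Budget Bounds for Randomized Online Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental randomized sketching aims at sublinear regret for online kernel learning with very few stored examples. We determine, up to logarithmic factors and for every kernel spectrum, how many examples must be stored. We consider bounded kernels, convex Lipschitz losses, arbitrary sequences fixed in advance, and learners that access the inputs only through kernel evaluations. Let $\lambda_1\ge\dots\ge\lambda_T$, with sum at most $T$, be known bounds on the eigenvalues of the kernel matrix, and let $d_2(\mu)=\sum_i\min\{1,\lambda_i/\mu\}^2$. For $1\le\mu\le\lambda_1/C$, with $C$ an absolute constant, we prove that expected regret $4\sqrt{T\mu}$ requires $\Omega(d_2(\mu)/\log T)$ stored examples. We construct an incremental sketch that attains this regret with $O(d_2(\mu)\log^6T)$ examples. The quantity $d_2(\mu)$ can be constant while the usual effective dimension is of order $\sqrt T$. On a class of this kind, where the sketch has regret $O(T^{3/4})$ with a polylogarithmic budget, learners that never discard an example need budget $\Omega(T^{1/4})$ for the same regret, and deterministic learners need $\Omega(\sqrt T)$.

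## 1. Introduction

An online kernel learner can compare a new input only with the examples it has kept, so its accuracy depends on its budget $B$. Without assumptions on the data, the optimal regret for convex Lipschitz losses is of order $\sqrt T+T/\sqrt B$ (Zhao et al., 2012; Li & Liao, 2022). Lower bounds of this kind use orthogonal examples and go back to Dekel et al. (2005). A logarithmic budget gives sublinear regret when the eigenvalues decay exponentially (Li & Liao, 2023), or when the labels fit the kernel well (Li & Liao, 2024).

For general spectra, the known budgets are governed by the effective dimension, both online (Calandriello et al., 2017a) and for i.i.d. data (Della Vecchia et al., 2020). El Alaoui & Mahoney (2015) asked whether that many samples are necessary in kernel ridge regression. Cesa-Bianchi et al. (2015) and Fernández et al. (2019) proved lower bounds on kernel evaluations using block matrices. Such matrices do not distinguish the effective dimension from the smaller second degrees of freedom discussed by Bach (2013). The latter controls the query cost of offline ridge regression with a positive semidefinite design (Musco & Woodruff, 2017; Bakshi et al., 2020), but those algorithms may query any pair of examples at any time.

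Zhang & Liao (2019) proposed the algorithm SkeGD, which Wen et al. (2024) extended to second-order updates. It seeks sublinear regret in constant space by maintaining a randomized approximation of the kernel matrix with relative *Frobenius* error. This raises a question that the effective dimension does not answer. Does closeness to low rank in Frobenius norm allow online learning with a tiny buffer?

In this paper, we show that it does, and we determine how far this approach can go.

- The optimal budget equals the second degrees of freedom up to logarithmic factors (Corollary 1). This holds for every known spectral bound with a sufficiently large top eigenvalue, on sequences fixed in advance.
- The optimum requires turnover in the buffer. Learners that store few examples over the whole run, including SkeGD, can have linear regret where a polylogarithmic budget gives $O(T^{3/4})$ (Theorem 4).
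- The optimum requires randomness hidden from the adversary. On the same class, deterministic learners with regret $O(T^{3/4})$ need the same order of budget as with no spectral assumption (Theorem 5).

## 2. Notations and Preliminaries

Let $T\ge2$ and $L=\lceil\log_2T\rceil$. The kernel $\kappa$ satisfies $\kappa(x,x)\le1$. We write $\phi_t=\kappa(\cdot,x_t)$, $\Phi=[\phi_1,\dots,\phi_T]$ and $K=\Phi^\top\Phi$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norm $\|A\|_{(r)}$ is the sum of the $r$ largest singular values of $A$, and $A_{*s}$ is column $s$ of $A$. The letters $c,C,C_1$ denote positive absolute constants.

### 2.1. Budgeted Online Kernel Learning

A learner with *budget* $B\ge1$ holds at most $B$ past inputs between rounds. At round $t$ it may evaluate the kernel on these inputs and $x_t$, and it has no other access to inputs. It predicts $\hat y_t\in\mathbb R$ and observes a convex 1-Lipschitz loss $\ell_t$. It may then insert $x_t$ into the buffer and discard any stored inputs. A discarded input is lost.

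Our lower bounds allow unlimited computation and unlimited memory for numbers. Methods that read coordinates of the inputs, such as random Fourier features, are outside the model.

Unless stated otherwise, the sequence $(x_t,\ell_t)$ is fixed in advance. The regret is
$$\mathcal R=\sup_{\|u\|\le1}\ \mathbb E\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(\langle u,\phi_t\rangle)\big].$$
Other radii and Lipschitz constants follow by scaling.

For a spectrum $\lambda_1\ge\dots\ge\lambda_T\ge0$ and $\mu\ge1$, put
$$d_p(\mu)=\sum_i\min\{1,\lambda_i/\mu\}^p .$$
For the spectrum of $K$, up to constant factors, $d_1(\mu)$ is the effective dimension $\operatorname{tr}K(K+\mu I)^{-1}$ and $d_2(\mu)$ is the second degrees of freedom $\operatorname{tr}K^2(K+\mu I)^{-2}$. For an integer $d\ge1$, let $\mathcal C(\mu,d)$ be the class of sequences whose kernel matrix has $d_2(\mu)\le d$.

### 2.2. Matrix and Probability Tools

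For a finite $S\subset\mathbb N$ and $s\in S$, let
$$\mathcal A_s(S)=\{p\in\mathbb R^S:\ p_s=1,\ p_j=0\text{ for }j>s\}.$$
We use four standard facts.

**(F1)** For positive definite $M$, the minimizers of $p^\top Mp$ over the sets $\mathcal A_s(S)$, $s\in S$, are mutually $M$-orthogonal. The product of the minima is $\det M$. This is Gram–Schmidt orthogonalization.

**(F2)** If $A-A'$ has rank at most $r$, then $\sigma_{r+i}(A)\le\sigma_i(A')$. The truncated SVD is a best approximation of given rank in every unitarily invariant norm (Mirsky, 1960).

**(F3)** A nonnegative martingale started at $Y_0$ ever exceeds $r$ with probability at most $Y_0/r$. A martingale started at zero, with increments bounded by $c_1,\dots,c_n$, ever exceeds $r$ with probability at most $\exp(-r^2/(2\sum_i c_i^2))$.

**(F4)** Let $\Gamma$ be a $D\times n$ standard Gaussian matrix. Each of the events $\sigma_{\max}(\Gamma)>\sqrt D+\sqrt n+r$ and, for $n\le D$, $\sigma_{\min}(\Gamma)<\sqrt D-\sqrt n-r$ has probability at most $e^{-r^2/2}$ (Davidson & Szarek, 2001).

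## 3. Incremental Sketching with an Estimated Diagonal

In this section, we construct a procedure that discards about half of the stored examples of a time interval and preserves a given linear combination in expectation. Fix $\mu$ and $d$, and set $q=2000\,dL^4$.

Each stored example $s$ has a weight $W_s\ge1$ and a coefficient $\alpha_s$. Let $S$ be the stored examples of an interval $J$ that ends at the current round $t$. Write $\tilde\phi_s=\sqrt{W_s}\,\phi_s$ and $\tilde\Phi=[\tilde\phi_s]_{s\in S}$. The sketch of $J$ represents the vector $\tilde\Phi\alpha$.

We would like to control the error in the leading eigenspace of the data, which is unknown. Sampling and reweighting preserve, in expectation, the squared Frobenius norm of the off-diagonal part of the spectral tail. However, they inflate its diagonal. We therefore replace the diagonal by an estimate computed from the kernel values that each example has produced since it was stored.

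The procedure $\mathrm{Compress}(J)$ has three steps. In all of them, $\tilde\Phi$ refers to the weights at the start of the call.

**Step 1: estimate the diagonal.** For $s\in S$, let $p^s$ minimize
$$\|p\|^2+\mu^{-2}\sum_{i=s}^{t}\langle\phi_i,\tilde\Phi p\rangle^2\qquad\text{over }p\in\mathcal A_s(S).\tag{1}$$
The sum includes rounds whose inputs have been discarded. It is still available, because every $j\in S$ with $j\le s$ has been stored since round $j$.

Let $R$ be the set of $s$ for which the minimum is at most 2. Define the symmetric $R\times R$ matrix $\hat H$ by
$$\hat H_{sj}=\langle\tilde\phi_s,\tilde\phi_j\rangle\quad(s\ne j),\qquad \hat H_{ss}=-\sum_{j\in S,\,j<s}p^s_j\langle\tilde\phi_j,\tilde\phi_s\rangle .$$

**Step 2: choose directions.** Let $\hat H_d$ retain the $d$ eigenvalues of $\hat H$ of largest absolute value, and let $P=(\hat H_d^2)^{1/2}$. For $s\in R$, let $b^s$ minimize $b^\top(I+P/\mu)b$ over $\mathcal A_s(R)$, and write the minimum as $1+h_s$. Extend $b^s$ by zeros to $S$. Put $Q=\{s\in R:h_s\le1\}$.

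**Step 3: round.** Set $\tau=|J|/q$ and visit $Q$ in decreasing order. If the current coefficient satisfies $\alpha_s^2>\tau$, skip $s$. Otherwise *flip* $s$ by drawing a fresh uniform sign $\sigma$ and setting
$$\alpha\leftarrow\alpha+\sigma\alpha_sb^s .$$
If $\sigma=-1$, the coefficient of $s$ is now zero, so discard $s$ and set $W_s=0$. If $\sigma=1$, double $W_s$ and divide the new $\alpha_s$ by $\sqrt2$.

A flip adds the mean-zero vector $\sigma\alpha_s\tilde\Phi b^s$ to the represented vector, where $\alpha_s$ is the value before the flip. Later flips in the same call involve only smaller indices.

Several ingredients come from earlier work. Unbiased removal of support vectors is due to Zhao et al. (2012), and repeated resampling of a weighted dictionary appears in Calandriello et al. (2017b). Watching a sampled item in order to measure it is the sample-and-hold idea of Estan & Varghese (2002). Replacing a corrupted diagonal is familiar from heteroskedastic PCA (Zhang et al., 2022). Rounding along Gram–Schmidt directions follows Klein (2000) and Bansal et al. (2018). The new ingredient is the estimate in Step 1 and its analysis for arbitrary arrival orders.

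## 4. Application to Online Kernel Learning

We use the sketch to maintain the sum of the gradients in online gradient descent. The calls follow the merge-and-reduce schedule of Bentley & Saxe (1980).

> **Algorithm 1**
>
> **Require:** $T$, $\mu$, $d$. Set $B=3qL^2$, $\eta=1/(2\sqrt{T\mu})$ and $t_0=0$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Predict $\hat y_t=-\eta\sum_{s\text{ stored}}\alpha_s\sqrt{W_s}\,\kappa(x_s,x_t)$.
> 2. Take $g_t\in\partial\ell_t(\hat y_t)$. Store $x_t$ with $W_t=1$ and $\alpha_t=g_t$.
> 3. For $j=1,2,\dots$, as long as $2^j$ divides $t-t_0$, call $\mathrm{Compress}(\{t-2^j+1,\dots,t\})$.
> 4. If more than $B$ examples remain, *restart*: empty the buffer and set $t_0=t$.

We call the interval in line 3 a *block of level $j$*. A single round is a block of level 0. A *run* is a maximal sequence of rounds with the same $t_0$.

## 5. Theoretical Analysis

In this section, we analyze the sketch, bound the regret of Algorithm 1, prove the lower bounds, and give the computational cost.

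### 5.1. Low-Rank Approximation Property

Fix a sequence in $\mathcal C(\mu,d)$. Let $\Pi$ project onto the eigenvectors of $\Phi\Phi^\top$ with eigenvalue greater than $\mu$. Put $\psi_t=\Pi\phi_t$, $z_t=\phi_t-\psi_t$ and $E_{st}=\langle z_s,z_t\rangle$. Then
$$\operatorname{rank}\Pi\le d,\qquad\|E\|\le\mu,\qquad\|E\|_F^2\le d\mu^2.\tag{2}$$
These objects are deterministic and are used only in the analysis.

We study one run, conditionally on everything before it. We set $W_s=1$ until example $s$ arrives. A quantity attached to a call that never takes place is taken to be zero.

**Lemma 1 (Weight Preserving Property).** *Always $W_s\le T$. At the start of any given call, $\mathbb EW_s\le1$ and $\mathbb EW_sW_j\le1$ for $s\ne j$. With probability at least $3/4$,*
$$Y:=\sum_{s>t_0}W_s\|E_{*s}\|^2\le4d\mu^2\quad\text{throughout the run.}$$

*Proof.* An example is flipped at most once per level, so $W_s\le T$. A flip multiplies exactly one weight by $1+\sigma$. Hence $W_s$, $W_sW_j$ and $Y$ are nonnegative martingales. Optional stopping, (F3) and (2) give the claims. □

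The next theorem shows that Steps 1 and 2 recover the leading part of the weighted kernel matrix. The error does not grow with the weights or with $\lambda_1(K)$.

**Theorem 1 (Low-Rank Approximation Property).** *For a call $\mathrm{Compress}(J)$, let $\tilde H=(\langle\Pi\tilde\phi_s,\Pi\tilde\phi_j\rangle)_{s,j\in R}$ and $X=[b^s]_{s\in Q}$. Then always*
$$\|X\|^2\le2,\qquad\sum_{s\in R}\min\{1,h_s\}\le4dL.\tag{3}$$
*Moreover,*
$$\mathbb E\|\tilde H-\hat H_d\|_*\le28\mu d\sqrt L,\qquad \mathbb E\sum_{s\in Q}\|\Pi\tilde\Phi b^s\|^2\le60\mu dL.\tag{4}$$

*Proof.* By (F1), $X^\top X\preceq X^\top(I+P/\mu)X\preceq2I$. For $s\in R$, put $r_s=\tilde\Phi p^s$. The definition of $R$ and $\sum_{j\in S}W_j\le T^2$ give
$$\sum_{j<s}(p_j^s)^2\le1,\qquad\sum_{i=s}^t\langle\phi_i,r_s\rangle^2\le\mu^2,\qquad\|r_s\|\le\sqrt2\,T.\tag{5}$$
The entries of $\hat H$ are at most $T$ in absolute value off the diagonal and at most $T^{3/2}$ on it. Thus $\|P\|\le2T^2$, and (F1) gives
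$$\sum_{s\in R}\min\{1,h_s\}\le\log_2\det(I+P/\mu)\le d\log_2(1+2T^2)\le4dL .$$
This proves (3).

Next we express each $\psi_s$ through $\psi_s,\dots,\psi_t$. Let $\epsilon=1/(2T^2)$. For $s\in J$, define on the range of $\Pi$
$$\Sigma_s=\epsilon I+\sum_{i=s}^t\psi_i\psi_i^\top,\qquad\omega_s=\psi_s^\top\Sigma_s^{-1}\psi_s,\qquad\xi_s=\epsilon\Sigma_s^{-1}\psi_s .$$
Let $a^s\in\mathbb R^T$ have entries $a^s_i=\psi_i^\top\Sigma_s^{-1}\psi_s$ for $s\le i\le t$, and zero elsewhere. Then
$$\psi_s=\sum_ia_i^s\psi_i+\xi_s,\qquad\|a^s\|^2\le\omega_s,\qquad\|\xi_s\|^2\le\epsilon\omega_s .$$
With $\Sigma_{t+1}=\epsilon I$, we have $\omega_s=1-\det\Sigma_{s+1}/\det\Sigma_s\le\ln(\det\Sigma_s/\det\Sigma_{s+1})$. Summing,
$$\Lambda:=\sum_{s\in J}\omega_s\le d\ln(1+2T^3)\le4dL .$$
None of these quantities depends on the random signs of the run.

Let $\Delta=\tilde H-\hat H$. Its off-diagonal entries are $-\sqrt{W_sW_j}E_{sj}$. By Lemma 1, its off-diagonal part has expected Frobenius norm at most $\|E\|_F$. On the diagonal,
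$$\Delta_{ss}=\sqrt{W_s}\langle\psi_s,r_s\rangle+\sum_{j<s}p_j^s\sqrt{W_sW_j}E_{js}.$$
Substituting $\psi_s=\sum_ia_i^s(\phi_i-z_i)+\xi_s$ gives $\Delta_{ss}=\delta_s+\delta_s'+\delta_s''$, where
$$\delta_s=\sqrt{W_s}\Big\langle\sum_ia_i^s\phi_i+\xi_s,\ r_s\Big\rangle,$$
$$\delta_s'=\sum_{j<s}p_j^s\sqrt{W_sW_j}\,\big(E_{js}-(Ea^s)_j\big),\qquad \delta_s''=-W_s(Ea^s)_s .$$

We bound the three terms in turn.

- By (5) and $\mu\ge1$, $|\delta_s|\le2\mu\sqrt{W_s\omega_s}$. Hence $\mathbb E\|\delta\|_2\le2\mu\sqrt\Lambda$.
- By (5) and Cauchy–Schwarz, $(\delta'_s)^2\le\sum_{j\in J,\,j<s}W_sW_j(E_{js}-(Ea^s)_j)^2$. Lemma 1 and $\|Ea^s\|\le\mu\sqrt{\omega_s}$ give $\mathbb E\|\delta'\|_2\le\|E\|_F+\mu\sqrt\Lambda$.
- Finally, $\mathbb E\|\delta''\|_1\le\sum_{s\in J}\|a^s\|\,\|E_{*s}\|\le\sqrt\Lambda\|E\|_F$.

The norm $\|\cdot\|_{(2d)}$ is bounded both by $\sqrt{2d}\,\|\cdot\|_F$ and by $\|\cdot\|_*$. Therefore
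$$\mathbb E\|\Delta\|_{(2d)}\le\sqrt{2d}\,\big(2\|E\|_F+3\mu\sqrt\Lambda\big)+\sqrt\Lambda\|E\|_F\le14\mu d\sqrt L .$$
Both $\tilde H$ and $\hat H_d$ have rank at most $d$. By (F2),
$$\|\tilde H-\hat H_d\|_*=\|\tilde H-\hat H_d\|_{(2d)}\le2\|\Delta\|_{(2d)},$$
which proves the first part of (4).

For the second part, use $\hat H_d\preceq P$ and $(b^s)^\top Pb^s\le\mu h_s$ to obtain
$$\operatorname{tr}X^\top\tilde HX\le\mu\sum_{s\in Q}h_s+\|X\|^2\|\tilde H-\hat H_d\|_* .$$
The expectation of the right side is at most $4\mu dL+56\mu d\sqrt L$. □

### 5.2. Regret Analysis

**Lemma 2 (Buffer Size).** *A run ends in a restart with probability at most $1/2$.*

*Proof.* Call a block of level $j$ *good* if, after its compression, it holds at most $1+2qj$ examples and its coefficients satisfy $\|\alpha\|^2\le(1+j/L)2^j$. Blocks of level 0 are good.

Consider a call on a block $J$ of level $j\ge1$. Condition on a starting state in which both halves of $J$ are good and $Y\le4d\mu^2$. Then $n=|S|\le2+4q(j-1)\le4qL$.

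We first count $S\setminus Q$. Let $A=\Phi^\top\tilde\Phi/\mu$. The objective (1) is at most $p^\top(I+A^\top A)p$, so (F1) gives
$$|S\setminus R|\le\log_2\det(I+A^\top A).$$
The matrix $A$ satisfies $\|A\|^2\le T^3$. It is the sum of a matrix of rank at most $d$ and a matrix of squared Frobenius norm at most $Y/\mu^2$. By (F2),
$$|S\setminus R|\le d\log_2(1+T^3)+4d/\ln2\le10dL .$$
Together with (3), this gives $|S\setminus Q|\le14dL\le q$.

We next control the coefficients. Write $b^s=e_s+\bar b^s$, where $e_s$ is a coordinate vector, so that $\|\bar b^s\|^2\le h_s$. A flip changes $\|\alpha\|^2$ by
$$\sigma\big(\alpha_s^2+2\alpha_s\langle\alpha,\bar b^s\rangle\big)+\alpha_s^2\|\bar b^s\|^2 .$$
By (3), the last terms sum to at most $4dL\tau\le|J|/(2L)$. The first terms form a martingale, which we stop when it exceeds $|J|/(2L)$. Until then $\|\alpha\|^2\le(1+j/L)|J|\le2|J|$. Its increments are therefore bounded by $\tau+2\sqrt{2\tau|J|h_s}$, and the squares of these bounds sum to at most
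$$2n\tau^2+64dL\tau|J|\le72dL|J|^2/q .$$
By (F3), the required bound on $\|\alpha\|^2$ fails with probability at most $\exp(-q/(576dL^3))\le1/(8T)$. Also by (F3), the signs drawn in the call sum to more than $q$ with probability at most $\exp(-q/(8L))\le1/(8T)$.

Suppose that neither failure occurs. An index skipped in Step 3 still has $\alpha_s^2>\tau$ at the end of the call, so at most $2q$ indices are skipped. Thus the number $n_0$ of unflipped examples is at most $3q$. The number of surviving examples is at most
$$n_0+\frac{n-n_0+q}2\le\frac n2+2q\le1+2qj,$$
so $J$ is good.

There are fewer than $T$ calls. By Lemma 1 and a union bound over the first block that is not good, all blocks are good with probability at least $1/2$. After each round, the buffer is spread over at most $L$ blocks, given by the binary expansion of $t-t_0$. If they are good, the buffer holds at most $L(1+2qL)\le B$ examples. □

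**Theorem 2 (Regret Bound).** *Let $\mu\ge1$ and let $d\ge1$ be an integer. Algorithm 1 has budget $6000\,dL^6$. On every fixed sequence in $\mathcal C(\mu,d)$ it satisfies $\mathcal R\le4\sqrt{T\mu}$.*

*Proof.* Fix $u$ with $\|u\|\le1$ and consider one run. Before round $t$, the buffer represents $G_t+M_t$. Here $G_t=\sum_{t_0<s<t}g_s\phi_s$, and $M_t$ is the martingale formed by the flips. Let $G$ and $M$ be the values at the end of the run, before the buffer is emptied.

Martingale increments are orthogonal, every flip has $\alpha_s^2\le|J|/q$, and the blocks of one level are disjoint. Theorem 1 therefore gives
$$V_1:=\mathbb E\|\Pi M\|^2\le L\cdot\frac Tq\cdot60\mu dL\le T\mu .$$
Since $\|X\|^2\le2$, every call satisfies
$$\sum_{s\in Q}\sum_{i=1}^T\langle\tilde\Phi b^s,z_i\rangle^2\le2\sum_{s\in J}W_s\|E_{*s}\|^2 .$$
By Lemma 1 and (2),
$$V_2:=\mathbb E\sum_{i=1}^T\langle M,z_i\rangle^2\le\sum_{j:\,2^j\le T}\frac{2^{j+1}}q\|E\|_F^2\le\frac{4Td\mu^2}{q}\le T\mu^2 .$$

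Put $v_t=G_t+\Pi M_t$ and $v=G+\Pi M$. Then $\hat y_t=-\eta\langle v_t,\phi_t\rangle-\eta\langle M_t,z_t\rangle$. By convexity, the regret of the run against $u$ is at most
$$-\eta\sum_tg_t\langle v_t,\phi_t\rangle-\langle u,G\rangle+\eta\sum_t|\langle M_t,z_t\rangle|,\tag{6}$$
where the sums range over the run.

Expanding $\|v\|^2$ one update at a time gives
$$\mathbb E\|v\|^2\le2\,\mathbb E\sum_tg_t\langle v_t,\phi_t\rangle+T+V_1 .$$
Since $\mathbb EM=0$,
$$-\mathbb E\langle u,G\rangle=-\mathbb E\langle u,v\rangle\le\frac1{2\eta}+\frac\eta2\mathbb E\|v\|^2 .$$
Each $z_t$ is fixed, so $\mathbb E\langle M_t,z_t\rangle^2\le\mathbb E\langle M,z_t\rangle^2$, where $M_t=M$ after the run. Hence the expectation of (6) is at most
$$\frac1{2\eta}+\frac\eta2(T+V_1)+\eta\sqrt{TV_2}\le\frac1{2\eta}+2\eta T\mu=2\sqrt{T\mu}.$$
This bound holds for each run conditionally on its past. By Lemma 2, the expected number of runs is at most 2. □

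**Remark 1.** Let $K_k$ be the best rank-$k$ approximation of $K$, and suppose that a bound $\|K-K_k\|_F\le F$ is known. Take $d=2k$ and $\mu=\max\{1,F/\sqrt k\}$. Theorem 2 then gives regret $O(\sqrt T+\sqrt{TF}\,k^{-1/4})$ with budget $O(k\log^6T)$. No decay or coherence assumption is needed. The predictor is not constrained to the unit ball.

### 5.3. Lower Bounds

All three constructions use the linear kernel on a Euclidean unit ball with orthonormal vectors $e_0,e_1,\dots$. The losses are $\ell_t(\hat y)=\max\{0,\gamma-y_t\hat y\}$ with $y_t=\pm1$ and a margin $\gamma>0$. After rescaling, this is the usual hinge loss with comparators of norm $1/\gamma$. If $y_t$ is a uniform sign independent of $\hat y_t$, the expected loss is at least $\gamma$.

**Theorem 3 (Lower Bound for Every Spectrum).** *Let $\lambda_1\ge\dots\ge\lambda_T\ge0$ have sum at most $T$, and let $D$ be an integer with $C_1BL\le D<T$. For every randomized learner with budget $B$, there is a fixed sequence with $\lambda_i(K)\le\lambda_i$ for all $i$ on which*
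$$\mathcal R\ge c\sqrt{T\min\big\{\lambda_1,\ \lambda_{D+1}\sqrt{D/B}\big\}}.\tag{7}$$
*Consequently, if $1\le\mu\le\lambda_1$ and $B\le c\,d_2(\mu)/L$, then $\mathcal R\ge c\sqrt{T\mu}$ on some sequence obeying these eigenvalue bounds.*

*Proof.* We may assume $\lambda_{D+1}>0$. Set
$$\rho^2=\frac{D\lambda_{D+1}}{22T},\qquad\gamma^2=\min\Big\{\frac{\lambda_1}{22T},\ \frac{\rho^2}{8\sqrt{BD}}\Big\}.$$
Let $x_t=(\gamma y_t,\rho\zeta_t)\in\mathbb R^{1+D}$. The $y_t$ are independent uniform signs, and the $\zeta_t$ are the normalized columns of an independent $D\times T$ standard Gaussian matrix $\Gamma$. Then $\|x_t\|\le1$, and the first coordinate vector has zero loss.

Let $\mathcal G$ be the event that $\|\Gamma\|\le3\sqrt T$ and that every set of at most $B$ columns has all singular values in $[\frac23\sqrt D,\frac43\sqrt D]$. For $C_1$ large enough, (F4) gives
$$\Pr(\mathcal G^c)\le e^{-T/2}+2T^Be^{-D/72}\le1/8 .$$
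On $\mathcal G$, the matrix with columns $(y_t,\sqrt D\zeta_t)$ has squared norm at most $T+\frac94\cdot9T\le22T$. Hence
$$\Phi\Phi^\top\preceq\operatorname{diag}(\lambda_1,\lambda_{D+1},\dots,\lambda_{D+1}),$$
and the eigenvalue bounds hold. Also on $\mathcal G$, any at most $B$ of the $\zeta_s$ form a matrix with smallest singular value at least $1/2$.

Condition on the earlier examples and on the learner's random bits. This fixes the buffer $S$ at round $t$. Suppose that $\sigma_{\min}([\zeta_s]_{s\in S})\ge1/2$, which has probability at least $7/8$. Let $P_S$ project onto the span of these vectors. Choose $\theta$ in that span with $\langle\zeta_s,\theta\rangle=\gamma^2y_s/\rho^2$ for all $s\in S$. Then
$$\|\theta\|\le\frac{2\sqrt B\gamma^2}{\rho^2}\le\frac1{4\sqrt D},\qquad\kappa(x_s,x_t)=\rho^2\langle\zeta_s,\ P_S\zeta_t+y_t\theta\rangle .$$
Since $\kappa(x_t,x_t)$ is constant, the learner's observation is a function of $P_S\zeta_t+y_t\theta$.

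The density of $P_S\zeta_t$ on the unit ball of the span is proportional to $(1-\|w\|^2)^{(D-|S|-2)/2}$, which is nonincreasing in $\|w\|$. The total variation distance between its shifts by $\pm\theta$ is therefore attained on a halfspace, and equals $\Pr(|(\zeta_t)_1|\le\|\theta\|)$. One coordinate of $\zeta_t$ has density at most $\sqrt{D/(2\pi)}$, so this distance is at most $1/4$. Thus $y_t\hat y_t\le0$ with conditional probability at least $3/8$.

It follows that
$$\Pr(\mathcal G\text{ and }y_t\hat y_t\le0)\ge\tfrac78\cdot\tfrac38-\tfrac18\ge\tfrac18 .$$
Each such round costs at least $\gamma$. Some sequence in $\mathcal G$ therefore has regret at least $\gamma T/8$, which proves (7).

For the last claim, let $D_0=\lceil C_1BL\rceil$. For small $c$, the assumption gives $d_2(\mu)\ge2D_0$, and hence $\sum_{D=D_0}^{T-1}\lambda_{D+1}^2\ge\mu^2D_0$. On the other hand, $\sum_{D<T}B/D\le2BL\le D_0$. So some $D\ge D_0$ has $\lambda_{D+1}^2\ge\mu^2B/D$, and we apply (7) to it. □

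**Corollary 1 (Optimal Budget).** *Let $\lambda_1\ge\dots\ge\lambda_T\ge0$ have sum at most $T$, and let $1\le\mu\le\lambda_1/C$. Let $B^*$ be the least budget with which some learner guarantees $\mathcal R\le4\sqrt{T\mu}$ on all fixed sequences with $\lambda_i(K)\le\lambda_i$ for all $i$. Then*
$$c\,d_2(\mu)/L\le B^*\le12000\,d_2(\mu)L^6 .$$

*Proof.* Since $d_2(\mu)\ge1$, the upper bound is Theorem 2 with $d=\lceil d_2(\mu)\rceil$. For the lower bound, apply Theorem 3 at level $C\mu$, with $C$ large enough that the resulting regret exceeds $4\sqrt{T\mu}$. Then use $d_2(C\mu)\ge d_2(\mu)/C^2$. □

**Remark 2.** A condition on $\lambda_1$ is necessary, because always predicting zero has regret at most $\sqrt{T\lambda_1(K)}$. This also clarifies the decay assumption $\lambda_i(K)=O(i^{-\beta})$, $\beta>1$, of Zhang & Liao (2019). If its constant is independent of $T$, predicting zero already has regret $O(\sqrt T)$. Under the normalization $\lambda_i=\Theta(Ti^{-\beta})$, Theorem 3 shows that regret $O(\sqrt T)$ needs budget $\Omega(T^{1/\beta}/\log T)$.

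The next two theorems show which features of Algorithm 1 cannot be removed. For $\mu\ge1$ and $d\ge2$, put
$$m=\min\{T/\mu,\sqrt{Td}\},\qquad\rho^2=\frac{\mu m}{8T}.$$
Every sequence in $\mathcal C(\mu,d)$ has $d_1(\mu)\le m$, by the trace bound and Cauchy–Schwarz. Also $\rho^2\le1/8$ and $T\rho^4\le d\mu^2/64$.

**Theorem 4 (Lower Bound for Few Insertions).** *Let $\mu\ge1$ and $N\ge d\ge2$. Suppose that, on each sequence in $\mathcal C(\mu,d)$, a randomized learner inserts at most $N$ examples in expectation over all $T$ rounds. Then on some fixed sequence in this class,*
$$\mathcal R\ge\sqrt{T\mu}\cdot\frac{\sqrt{md}}{40N}.$$

*Proof.* Let $k=\lfloor d/2\rfloor\ge d/3$ and $\gamma=\rho/\sqrt k$. Independently at each round, let $i_t$ equal each of $1,\dots,k$ with probability $1/(4N)$, and let $i_t=k+t$ otherwise. We call the first kind of round a *cluster round* and the second a *singleton round*. Put $x_t=\rho y_te_{i_t}$ with independent uniform signs $y_t$.

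Every resulting sequence has $d_2(\mu)\le k+d/64\le d$. The comparator $u=k^{-1/2}\sum_{i=1}^ke_i$ has loss zero on cluster rounds and loss $\gamma$ on singleton rounds.

Call a cluster *found* once one of its examples has been inserted. Suppose that $x_t$ does not belong to a found cluster. Then the learner sees zero inner products, the norm $\rho$, and afterwards a uniform label. These observations have the same law for singletons and for clusters not yet found. So an insertion in such a round finds a new cluster with conditional probability at most
$$\frac{k/(4N)}{1-k/(4N)}\le\frac k{2N}.$$
The expected number of clusters ever found is therefore at most $k/2$.

Each round thus belongs to a cluster not yet found with probability at least $k/(8N)$. The learner's expected excess loss is at least $\gamma$ on these rounds, and it is nonnegative on the other two kinds of rounds. The average regret is at least $\gamma Tk/(8N)$, which is at least the stated bound. □

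**Remark 3.** SkeGD only ever stores its initial buffer and one example per update cycle. Theorem 4 therefore applies to it, whatever its sketch matrices and weight updates. The theorem also applies to fixed or growing dictionaries, such as those of Engel et al. (2004), Lu et al. (2016) and Calandriello et al. (2017a).

**Theorem 5 (Lower Bound without Hidden Randomness).** *Let $\mu\ge1$, $d\ge2$ and $1\le B\le m/16$. For every deterministic learner with budget $B$, there is a fixed sequence in $\mathcal C(\mu,d)$ on which*
$$\mathcal R\ge\tfrac14\sqrt{T\mu}\,(m/B)^{1/4}.$$
*The same bound holds for randomized learners against an adversary that sees the buffer and stays within $\mathcal C(\mu,d)$.*

*Proof.* Let $\gamma=\frac14\sqrt{\mu/T}\,(m/B)^{1/4}$. Then $B\gamma^2/\rho^2=\frac12\sqrt{B/m}\le1/8$. Let $P_t$ project onto the span of the buffer at round $t$, and put $u_t=e_0-P_te_0$. The adversary draws a uniform sign $y_t$ and presents
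$$x_t=\gamma y_t\frac{u_t}{\|u_t\|^2}+\rho e_t .$$
Then $\langle e_0,x_t\rangle=\gamma y_t$, so the comparator $e_0$ has zero loss.

We claim that $\|P_te_0\|^2\le4B\gamma^2/\rho^2\le1/2$. Suppose that this holds before round $t$. The matrix of stored inputs then differs from $[\rho e_s]_{s\text{ stored}}$ by a matrix of norm at most $\sqrt{2B}\,\gamma\le\rho/2$. Its smallest singular value is therefore at least $\rho/2$. The inner products of its columns with $e_0$ form a vector of norm at most $\gamma\sqrt B$, and the claim follows. In particular, $\|x_t\|^2\le2\gamma^2+\rho^2\le1$.

The input $x_t$ is orthogonal to the buffer, and its norm does not depend on $y_t$. The learner's expected total loss is thus at least $\gamma T$.

It remains to check the spectrum. We have
$$\Big\|\frac{u_t}{\|u_t\|^2}-e_0\Big\|^2=\frac{\|P_te_0\|^2}{\|u_t\|^2}\le\frac{8B\gamma^2}{\rho^2}.$$
Hence $\Phi=\gamma e_0y^\top+\rho[e_1,\dots,e_T]+Z$ with $\|Z\|_F^2\le8TB\gamma^4/\rho^2=\mu/4$. By (F2) and the triangle inequality for the Schatten 4-norm,
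$$\sum_{i\ge2}\lambda_i(K)^2\le\big(\rho T^{1/4}+\|Z\|_F\big)^4\le8\big(T\rho^4+\|Z\|_F^4\big)\le\mu^2\Big(\frac d8+\frac12\Big).$$
So $d_2(\mu)\le3/2+d/8\le d$ for every outcome. Against a deterministic learner, fixing the worst signs fixes the whole sequence. □

**Remark 4.** When $\sqrt{T/d}\le\mu\le T$, we have $m=T/\mu$. Deterministic learners then need budget $\Omega(T/\mu)$ for regret $O(\sqrt{T\mu})$. This is tight: gradient descent restarted every $\lceil T/\mu\rceil$ rounds achieves that regret with no assumption on the spectrum.

### 5.4. Complexity Analysis

Algorithm 1 makes at most $B+1$ kernel evaluations in every round, and it keeps the kernel matrix of the buffer. For (1), it also keeps the sums $\sum_{i=s}^tK_{ij}K_{ij'}$ for stored indices $j,j'\le s$. For each $s$, these sums receive one rank-1 update per round.

The algorithm therefore stores $O(B^3)$ real numbers besides the examples. A call solves $O(B)$ linear systems of order $O(B)$ and computes one eigendecomposition, and there are fewer than $T$ calls. In exact arithmetic, with eigendecomposition counted as cubic, the amortized cost is $O(B^4)$ operations per round. All these quantities are polylogarithmic in $T$ whenever $d$ is.

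## 6. Examples

In this section, we evaluate the bounds in settings where $d_2$ is much smaller than the effective dimension.

### 6.1. Noisy Inputs

Let each input be one of $r$ signal vectors plus a noise vector. Suppose that the noise vectors have a common nonzero length and are orthogonal to each other and to the signals. This idealizes high-dimensional noise (El Karoui, 2010).

The Gaussian kernel matrix is then $K=aK_0+(1-a)I$, with $\operatorname{rank}K_0\le r$ and $0<a<1$. At $\mu=\sqrt T$ we have $d_1(\mu)\ge(1-a)\sqrt T$, whereas $d_2(\mu)\le r+1$. Algorithm 1 has regret at most $4T^{3/4}$ with budget $O(r\log^6T)$, for any fixed labels and any fixed order.

### 6.2. One Large Eigenvalue and a Flat Tail

Take $\lambda_1=T/2$ and $\lambda_i=1/2$ for $i\ge2$, and let $CL^6\le B\le cT/L$. Apply (7) with $D=T-1$, and Theorem 2 with $d=\lfloor B/(6000L^6)\rfloor$ and $\mu=\sqrt{2T/d}$. The minimax regret lies between
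$$c\,T^{3/4}B^{-1/4}\qquad\text{and}\qquad C\,T^{3/4}B^{-1/4}L^{3/2}.$$

### 6.3. Comparison of Learners

On $\mathcal C(\mu,2)$ with $1\le\mu\le\sqrt T$, we have $m=\Theta(\sqrt T)$. Table 1 gives the resulting budgets.

*Table 1. Budget for regret $O(\sqrt{T\mu})$ on fixed sequences in $\mathcal C(\mu,2)$, for $1\le\mu\le\sqrt T$.*

| Learner | Budget | Source |
|---|---|---|
| Randomized, may discard | $O(\log^6T)$ | Theorem 2 |
| Randomized, never discards | $\Omega(T^{1/4})$ | Theorem 4 |
| Deterministic, may discard | $\Omega(T^{1/2})$ | Theorem 5 |

At $\mu=\sqrt T$, Theorem 4 gives regret $\Omega(T/N)$. So SkeGD with a constant buffer and a constant number of updates has linear worst-case regret on this class, while Algorithm 1 has regret at most $4T^{3/4}$.

## 7. Conclusion

We have determined, up to logarithmic factors, how many examples an online learner with kernel access must store for convex Lipschitz losses on fixed sequences. The answer is the second degrees of freedom of the kernel matrix. Closeness to low rank in Frobenius norm therefore suffices for learning with a very small buffer. The learner must, however, keep replacing its examples and keep its random choices hidden.

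Several questions remain. The bounds in Corollary 1 differ by a factor $O(\log^7T)$, and the constants are too large to suggest a practical method. Algorithm 1 needs $T$, $\mu$ and $d$ in advance. We have not shown that Theorem 4 is tight. The optimal budget against an adversary that sees the predictions but not the buffer is also open.
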